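# Equilibrium selection by ordinal potentials in mixed-integer games: counterexamples and exact complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Equilibria of a generalized potential game with mixed-integer variables can be selected by minimizing different ordinal potentials. For games in which each convex objective depends only on the player's own variables, Sagratella (2017) stated that every equilibrium obtained in this way is Pareto optimal. We show that this holds with one shared linear inequality and fails with two, and we study how far the statement can be repaired. When the relaxed feasible set has nonempty interior and each objective is a convex function of one affine form, we characterize the equilibria that minimize some continuous ordinal potential. We then consider full-dimensional rational polytopes and objectives that are affine or squares of affine functions. Recognizing such equilibria takes polynomial time without integer variables, is coNP-complete for affine objectives, and is coNEXP-complete in general. The last bound holds even if every player minimizes the square of a single variable, only one variable is discrete, the number of shared constraints is fixed, and there are two feasible points. It follows, with no complexity-theoretic assumption, that no characterization by polynomially checkable certificates exists.

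**Keywords** Generalized potential game · Mixed-integer variables · Equilibrium selection · Pareto optimality · Computational complexity

## 1 Introduction

In a potential game, a single function ranks the unilateral deviations of every player in the same way as that player's objective [12]. This notion was studied for generalized Nash equilibrium problems (GNEPs) in [6], and for GNEPs with mixed-integer variables by Sagratella [14]. Later work on mixed-integer games includes proximal methods [5], convexification [10], and branch-and-cut [3]. For integer programming games without a potential, deciding whether a pure equilibrium exists is $\Sigma_2^p$-complete [2].

Shared constraints often produce many equilibria, and one must choose among them. One approach optimizes an external criterion over a set of equilibria, see e.g. [1,9]. The approach of [14] needs no equilibrium constraints: every minimizer of an ordinal potential is an equilibrium, so the potential itself can serve as the criterion. We call a point *selectable* if it minimizes some ordinal potential over the feasible set.

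For games with independent objectives, [14, Theorem 3] states that selectable points are Pareto optimal, and [14, Remark 1] gives an approximate converse. We show that the first statement is false in general, and that no comparably simple description can replace it. It remains true for strictly increasing functions of the objective values, which are the potentials used in the selection experiments of [14]. The convergence results of that paper are not affected. Conditions for the *existence* of an ordinal potential are given in [4,17], but we know of no other description of the selectable points of these games, and of no earlier complexity bound for recognizing them.

In section 2 we show that Pareto optimality holds with one additive shared constraint, and we give counterexamples with two. In section 3 we characterize the selectable points when the relaxed feasible set has nonempty interior and each objective is a convex function of an affine form. The condition on the objectives covers all linear games and all games with one variable per player. In section 4 we derive upper bounds for affine and squared affine objectives on full-dimensional rational polytopes. In section 5 we prove our main result: for this class, a single binary variable raises the complexity from polynomial time to coNEXP-complete. Here NEXP is nondeterministic time $2^{\mathrm{poly}}$, and coNEXP consists of the complements of its languages. The lower bound persists for $C^\infty$ potentials. For convex potentials we prove a weaker bound, PSPACE-hardness.

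## 2 Problem description and examples

There are $N$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$, and $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ collects all the variables. Given $x^{-\nu}$, player $\nu$ solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu)\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in X,\qquad x^\nu_j\in\mathbb Z,\quad j=1,\dots,i_\nu. \tag{1}$$

Each $\theta_\nu$ is convex and continuously differentiable, and $X$ is convex and compact. The feasible set $\Omega$ consists of the points of $X$ that satisfy all the integrality constraints, and it is assumed nonempty. We write

$$\theta(x)=(\theta_1(x^1),\dots,\theta_N(x^N)),\qquad \overline P(x)=\sum_{\nu=1}^N\theta_\nu(x^\nu).$$

Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. A point $y$ *dominates* $x$ if $\theta(y)\le\theta(x)$ and $\theta(y)\ne\theta(x)$. A point of $\Omega$ is *Pareto optimal* if no point of $\Omega$ dominates it.

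As in [14], an *ordinal potential*, or simply a *potential*, is a continuous function $P:\mathbb R^n\to\mathbb R$ such that

$$\theta_\nu(y^\nu)<\theta_\nu(x^\nu)\iff P(y)<P(x) \tag{2}$$

for all $\nu$ and all $x,y\in X$ with $x^{-\nu}=y^{-\nu}$. Note that (2) is imposed on all of $X$, not only on $\Omega$. Our results concern this definition.

A *move* from $x\in X$ to $y\in X$ changes the variables of at most one player and does not increase that player's objective. It is an *improvement* if the objective strictly decreases. Thus (2) says that $P$ does not increase along moves and strictly decreases along improvements. In particular, $\overline P$ is a potential.

**Definition 1** A point $\bar x\in\Omega$ is *selectable* if it minimizes some potential over $\Omega$.

Every selectable point is an equilibrium, that is, it admits no improvement within $\Omega$.

### 2.1 Games with one shared constraint

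The proof of [14, Theorem 3] passes from $\bar x$ to a dominating point by changing one player at a time. This requires the intermediate points to lie in $X$. With one additive constraint, that can be arranged.

**Proposition 1** *Let $X=\{x\in\prod_\nu X_\nu:\sum_\nu h_\nu(x^\nu)\le b\}$, with real-valued functions $h_\nu$. Then every selectable point is Pareto optimal.*

*Proof* Let $y\in\Omega$ dominate $\bar x\in\Omega$. Replace $\bar x^\nu$ by $y^\nu$, first for the players with $h_\nu(y^\nu)\le h_\nu(\bar x^\nu)$ and then for the others. The sum $\sum_\nu h_\nu$ is nonincreasing in the first phase and increasing in the second. It is at most $b$ at both ends, so all intermediate points lie in $X$. Each replacement is a move and at least one is an improvement. Hence $P(y)<P(\bar x)$ for every potential $P$. □

### 2.2 Games with two shared constraints

With two inequalities, a strongly convex potential can select a point that all the players would prefer to abandon together.

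*Example 1* Two players control one integer variable each, with $\theta_\nu(x^\nu)=(x^\nu)^2$ and

$$X=\{x\in[-2,1]\times[0,1]:\ |x^1+3x^2-1|\le\tfrac14\}.$$

Then $\Omega$ consists of $A=(-2,1)$ and $B=(1,0)$. Since $\theta(A)=(4,1)$ and $\theta(B)=(1,0)$, both players strictly prefer $B$. Consider

$$P(x)=(x^1)^2+(x^2)^2+20\max\{0,x^1-\tfrac12\}^2.$$

Condition (2) is clear for player 2. For fixed $x^2$, the section of $X$ is an interval of length at most $\frac12$. Either it lies in $(-\infty,\frac12]$, where the last term vanishes, or it lies in $(0,\infty)$, where $\theta_1$ and $P$ both strictly increase. So $P$ is a potential. As $P(A)=5<6=P(B)$, its unique minimizer over $\Omega$ is $A$. □

Pareto optimality also fails for linear games without integer variables.

*Example 2* Player 1 controls $a$ and minimizes $a$. Player 2 controls $(w,z)$ and minimizes $z$. Let

$$\Omega=X=\{(a,w,z)\in[0,1]^3:\ |a-w|\le z\}.$$

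The function $P=(1+a)z$ is a potential, because player 1 has only one feasible choice when $z=0$. It is minimized at $(1,1,0)$, which is dominated by $(0,0,0)$. □

## 3 A characterization based on chains

The examples show that it matters how a dominating point can be reached inside $X$. We make this precise for the following class.

**Assumption 1** *The set $X$ has nonempty interior, and $\theta_\nu(x^\nu)=g_\nu(\ell_\nu(x^\nu))$ for every $\nu$, where $\ell_\nu$ is affine and $g_\nu:\mathbb R\to\mathbb R$ is convex and continuously differentiable.*

For each $\nu$, cover $\mathbb R$ by at most three closed intervals, on each of which $g_\nu$ is strictly decreasing, constant, or strictly increasing. For $g_\nu(t)=t$ we use the whole line, and for $g_\nu(t)=t^2$ the two half-lines. Choosing one interval $I_\nu$ for each player gives a compact convex set

$$\{x\in X:\ \ell_\nu(x^\nu)\in I_\nu\ \text{ for all }\nu\}.$$

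We call it a *cell* if it has nonempty interior, and we denote the number of cells by $K\le3^N$. The remaining sets of this form are nowhere dense, and $X$ is the closure of its interior. Hence the cells cover $X$.

**Definition 2** For $x,y\in X$, we call $x\to y$ a *step* if it is a move, or if $x$ and $y$ lie in a common cell and $\theta(y)\le\theta(x)$. A *chain* is a finite sequence of consecutive steps. It is *improving* if one of its steps is an improvement.

The steps form a closed subset of $X\times X$ that contains the diagonal. An improvement is always unilateral, so a step that lowers several objectives at once is not an improvement.

**Lemma 1** *Under Assumption 1, no potential increases along a step.*

*Proof* Only steps within a cell $C$ need an argument. Fix $c\in\operatorname{int}C$ and $s\in(0,1)$, and put $x_s=(1-s)x+sc$ and $y_s=(1-s)y+sc$. The segment $[x_s,y_s]$ has distance $\delta>0$ from the complement of $C$. Split it into pieces shorter than $\delta$, and traverse each piece by changing one player at a time. All the points visited lie in $C$.

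Each change adds a positive multiple of $y^\nu-x^\nu$ to the variables of some player $\nu$. Since $g_\nu$ is strictly monotone or constant on $I_\nu$, the resulting change of $\theta_\nu$ has the sign of $\theta_\nu(y^\nu)-\theta_\nu(x^\nu)\le0$. So each change is a move, and $P(y_s)\le P(x_s)$ for every potential $P$. Letting $s\to0$ gives $P(y)\le P(x)$. □

To construct potentials, we measure how far a sequence is from being a chain. The idea of summing the lengths of the jumps comes from the construction of Lipschitz Lyapunov functions, see [7].

The *cost* of a sequence $p_0,\dots,p_m$ in $X$ is the sum of $\|p_{j+1}-p_j\|$ over the indices $j$ for which $p_j\to p_{j+1}$ is not a step. Let $\rho(x,y)$ be the infimum of the costs of all sequences from $x$ to $y$. Then

$$0\le\rho(x,y)\le\|x-y\|,\qquad \rho(x,z)\le\rho(x,y)+\rho(y,z). \tag{3}$$

In particular, $\rho$ is Lipschitz continuous. It vanishes at $(x,y)$ if there is a chain from $x$ to $y$, and the next lemma gives the converse.

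**Lemma 2** *Under Assumption 1, if $\rho(x,y)=0$, then there is a chain from $x$ to $y$ with at most $2K-1$ steps.*

*Proof* Let $L$ be a common Lipschitz constant of the objectives on $X$. Given $\eta>0$, take a sequence $p_0,\dots,p_m$ from $x$ to $y$ of cost at most $\eta$. Then $\theta(p_j)\le\theta(p_i)+L\eta\mathbf 1$ whenever $i\le j$.

Put $a_1=p_0$, choose a cell $C_1$ containing it, and let $b_1$ be the last term of the sequence in $C_1$. If terms remain, let $a_2$ be the next one, choose a cell $C_2$ containing it, and continue in the same way. No cell is chosen twice. We obtain $k\le K$ pairs $a_j,b_j\in C_j$ with

$$a_1=x,\qquad b_k=y,\qquad \theta(b_j)\le\theta(a_j)+L\eta\mathbf 1.$$

For each $j<k$, either $b_j\to a_{j+1}$ is a step or $\|a_{j+1}-b_j\|\le\eta$.

Let $\eta\to0$ along a sequence for which $k$, the cells, and these alternatives are fixed, and all the points converge. In the limit, every $a_j\to b_j$ and every $b_j\to a_{j+1}$ is a step. □

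We can now state the characterization.

**Theorem 1** *Let Assumption 1 hold and let $\bar x\in\Omega$. The following are equivalent:*

*(i) $\bar x$ is selectable;*

*(ii) no improving chain leads from $\bar x$ to a point of $\Omega$;*

*(iii) no such chain with at most $4K-1$ steps exists.*

*Proof* By Lemma 1, every potential is strictly smaller at the end of an improving chain than at its start. So (i) implies (ii), and clearly (ii) implies (iii).

Assume (iii). For $x\in X$, define

$$F(x)=\rho(\bar x,x),\qquad H(x)=\min_{y\in\Omega}\rho(x,y),\qquad P(x)=e^{\overline P(x)}F(x)-e^{-\overline P(x)}H(x).$$

Extend $P$ continuously to $\mathbb R^n$ by composing it with the projection onto $X$. Since $H=0$ on $\Omega$, we have $P\ge0=P(\bar x)$ on $\Omega$. It remains to show that $P$ is a potential.

Let $u\to v$ be a move. By (3), $F(v)\le F(u)$ and $H(u)\le H(v)$. Therefore

$$P(u)-P(v)\ \ge\ \big(e^{\overline P(u)}-e^{\overline P(v)}\big)F(u)+\big(e^{-\overline P(v)}-e^{-\overline P(u)}\big)H(v)\ \ge\ 0.$$

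If the move is an improvement, both coefficients are positive. Then $P(u)=P(v)$ would force $F(u)=H(v)=0$. Lemma 2 would give chains from $\bar x$ to $u$ and from $v$ to $\Omega$, each with at most $2K-1$ steps. This contradicts (iii), so $P(v)<P(u)$. □

For linear games, the correction to Pareto optimality is small.

**Corollary 1** *Let Assumption 1 hold. Every Pareto optimal point is selectable. If all the objectives are affine, then $\bar x\in\Omega$ fails to be selectable if and only if there are $y\in\Omega$ and an improvement $u\to v$ in $X$ with*

$$\theta(y)\le\theta(v),\qquad\theta(u)\le\theta(\bar x). \tag{4}$$

*In the affine case, no point of $\Omega$ is strictly better than a selectable point for all the players.*

*Proof* The end of an improving chain dominates its start, which gives the first claim. For affine objectives, $X$ is the only cell, so $x\to y$ is a step exactly when $\theta(y)\le\theta(x)$. This gives (4).

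Finally, suppose that $y\in\Omega$ is strictly better than $\bar x$ for all the players. Choose $u\in\operatorname{int}X$ close to $(\bar x+y)/2$. Since $\theta_1$ is affine and not constant, player 1 has arbitrarily short improvements $u\to v$. A short enough one satisfies (4). □

The first claim is of a type familiar in multi-objective optimization, see e.g. [16].

## 4 Upper bounds based on linear programming

We denote by SELECT the following decision problem. The input is a game (1) and a rational point $\bar x\in\Omega$. The set $X$ is a polytope with nonempty interior, given by rational inequalities. Each objective is either $\ell_\nu$ (a *linear player*) or $\ell_\nu^2$ (a *quadratic player*), where $\ell_\nu$ is a rational affine function. The question is whether $\bar x$ is selectable. Numbers are written in binary, and hardness refers to polynomial-time many-one reductions.

**Theorem 2** *SELECT belongs to coNEXP. It is coNP-complete if all the players are linear. It can be solved in polynomial time if there are no integer variables.*

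*Proof* *The general case.* Here $K\le2^N$. By Theorem 1, a negative answer is witnessed by an improving chain with fewer than $2^{N+2}$ steps. Guess its length and the following data:

- for each point and each quadratic player, a half-line containing the value of $\ell_\nu$;
- for each step, the player who moves or the common cell;
- the position of the improvement;
- the integer coordinates of the last point, which have polynomial size because $X$ is a rational polytope.

Linear programming checks that each proposed cell has nonempty interior. Once the signs are fixed, all comparisons of objective values are linear. So the existence of the chain is a linear feasibility problem of exponential size, with one strict inequality. It can be solved in exponential time.

*Linear players.* To certify (4), guess the improving player and the integer coordinates of $y$, and solve a linear program. This proves membership in coNP.

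For hardness, take a subset sum instance with positive integers $a_1,\dots,a_m$ and target $B\ge1$. Player 1 controls a binary variable $z$ and minimizes $-z$. Player 2 controls a binary vector $w$ and has objective zero. Let

$$X=\{(z,w)\in[0,1]^{m+1}:\ |a^Tw-Bz|\le\tfrac12\},\qquad \bar x=0.$$

This set has nonempty interior. If the instance has no solution, then $\Omega=\{0\}$ and $\bar x$ is selectable. If $w$ is a solution, then (4) holds with $u=0$, $v=(\frac1{2B},0)$ and $y=(1,w)$.

*No integer variables.* Let $S$ be the polytope of all $u\in X$ such that $\ell_\nu(u^\nu)\le\ell_\nu(\bar x^\nu)$ for each linear player, and $\ell_\nu(u^\nu)$ lies between $0$ and $\ell_\nu(\bar x^\nu)$ for each quadratic player. We claim that $\bar x$ is selectable if and only if no improvement starts in $S$.

Every cell containing $\bar x$ contains $S$, so $\bar x\to u$ is a step for all $u\in S$. As $\Omega=X$, an improvement starting in $S$ excludes selectability.

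Conversely, suppose that no improvement starts in $S$. A step within a cell cannot leave $S$. A move $u\to v$ with $u\in S$ preserves the mover's objective, so it can leave $S$ only if the mover is quadratic and $\ell_\nu(v^\nu)=-\ell_\nu(u^\nu)\ne0$. But then $u\to(u+v)/2$ would be an improvement. Thus all chains from $\bar x$ stay in $S$, and none is improving. This proves the claim.

One linear program per player tests the condition. A quadratic player with $\ell_\nu(\bar x^\nu)=0$ cannot improve on $S$. For the other quadratic players let $\sigma$ be the sign of $\ell_\nu(\bar x^\nu)$, and for linear players let $\sigma=1$. Maximize $\sigma\ell_\nu(u^\nu)-\sigma\ell_\nu(v^\nu)$ over $u\in S$ and $v\in X$ with $u^{-\nu}=v^{-\nu}$. For a quadratic player, also require $\sigma\ell_\nu(v^\nu)\ge0$, which any improvement satisfies after it is shortened. Player $\nu$ has an improvement starting in $S$ exactly when the maximum is positive. □

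## 5 Lower bounds based on reconfiguration

We now show that the coNEXP bound is attained by very simple games.

**Theorem 3** *SELECT is coNEXP-complete. There is a constant $m_0$ such that it remains coNEXP-hard when all of the following hold:*

*(i) every player controls one variable, and $\theta_\nu(x^\nu)=(x^\nu)^2$;*

*(ii) $X$ has nonempty interior and is defined by bounds on the variables and at most $m_0$ shared linear inequalities;*

*(iii) one variable is binary and all the others are continuous;*

*(iv) $\Omega$ consists of two given equilibria $\bar x$ and $\bar y$, and $\bar y$ dominates $\bar x$.*

*Moreover, in the instances constructed, if $\bar x$ is selectable then it is the unique minimizer over $\Omega$ of a $C^\infty$ potential.*

The proof rests on two observations. A player who is indifferent between $1$ and $-1$ can hold a bit and flip it. Also, two nonincreasing variables can hold a real number exactly, as long as their sum is fixed, and lowering the sum allows a new number to be written. We use the bits to control the sums, so that twelve real variables carry a computation of exponential length.

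### 5.1 Computing with nonincreasing variables

Fix a NEXP-complete language $\mathcal L$. We start from the standard encoding of Turing machines by piecewise affine maps [11,13], and include the argument for completeness.

**Lemma 3** *There are rational polytopes $\Gamma_1,\dots,\Gamma_J\subseteq[0,1]^3\times[0,1]^3$ with the following property. From a word $\omega$ one can compute, in polynomial time, an integer $k\ge1$ written in unary and a rational point $\gamma_0\in[0,1]^3$. With $T=2^k-1$, we have $\omega\in\mathcal L$ if and only if there are $\gamma_1,\dots,\gamma_T$ such that*

$$(\gamma_t,\gamma_{t+1})\in\Gamma_1\cup\dots\cup\Gamma_J\quad(0\le t<T),\qquad\gamma_T=0. \tag{5}$$

*Proof* Take a nondeterministic machine that accepts $\mathcal L$ in exponential time, with one two-way infinite tape and alphabet $\{0,\dots,m-1\}$, where $0$ is the blank. We may assume that it erases the tape before accepting, and then moves right forever in the accepting state.

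Encode a half-tape $a_1a_2\dots$ by $\xi=\sum_i2a_i(2m)^{-i}\in[0,1)$. Its first symbol is $a$ exactly when $2a\le2m\xi\le2a+1$. Removing that symbol gives $2m\xi-2a$, and prefixing a symbol $a$ gives $(\xi+2a)/(2m)$.

Label the states by distinct rationals in $[0,1]$, using $0$ for the accepting state. A configuration is then described by its state and its two half-tapes, one of which starts at the head. For each instruction and each possible symbol to the left of the head, the relevant tests and updates are linear, and they define a polytope $\Gamma_j$. These polytopes link the code of a configuration exactly to the codes of its successors. Let $\gamma_0$ encode the initial configuration, and choose $k$ polynomial in $|\omega|$ so that $T$ exceeds the running time. □

We simulate (5) with two *banks* $i\in\{0,1\}$. Bank $i$ has the bits

$$\alpha_i,\qquad \tau_{i,0},\dots,\tau_{i,k-1},\qquad \tau'_{i,0},\dots,\tau'_{i,k-1},\qquad e_{i,1},\dots,e_{i,J},$$

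and two real vectors $p^i,q^i\in[0,T+1]^3$. It is *active* if $\alpha_i=1$. Define the affine expressions

$$t_i=\sum_j2^j\tau_{i,j},\qquad t_i'=\sum_j2^j\tau'_{i,j},\qquad c^i=p^i-(T-t_i)\mathbf 1.$$

Collect the $d=4k+2J+2$ bits in a vector $\beta$, and the twelve real variables in a vector $r$. Let $Z$ be the set of all $(\beta,r)\in\{0,1\}^d\times[0,T+1]^{12}$ such that

$$1\le\alpha_0+\alpha_1\le1+\sum_{i,j}e_{i,j}, \tag{6}$$

and, for all $i$ and $j$,

$$\alpha_i=1\ \Longrightarrow\ t_i=t_i'\ \text{ and }\ p^i+q^i=(2(T-t_i)+1)\mathbf 1, \tag{7}$$

$$e_{i,j}=1\ \Longrightarrow\ t_{1-i}=t_i+1\ \text{ and }\ (c^i,c^{1-i})\in\Gamma_j. \tag{8}$$

We say that bank $i$ *stores* $(t,\gamma)$ if

$$t_i=t_i'=t,\qquad p^i=(T-t)\mathbf 1+\gamma,\qquad q^i=(T-t+1)\mathbf 1-\gamma.$$

By (7), an active bank stores $(t_i,c^i)$. We single out two points of $Z$.

- At the *start* $s=(\beta^s,r^s)$, bank 0 is active and stores $(0,\gamma_0)$, we have $p^1=q^1=(T+1)\mathbf 1$, and all other variables are zero.
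- At the *finish* $f=(\beta^f,r^f)$, bank 1 is active and stores $(T,0)$, and all other variables are zero.

Note that $r^f\le r^s$. A *walk* is a finite sequence in $Z$ in which each operation either flips one bit and keeps $r$, or replaces $r$ by some $r'\le r$ and keeps $\beta$.

**Lemma 4** *There is a walk from $s$ to $f$ if and only if $\omega\in\mathcal L$.*

*Proof* Suppose that (5) holds. Assume that bank $i$ is the only active bank and stores $(t,\gamma_t)$ with $t<T$. Assume also that all the bits $e$ are zero and that the real variables of the other bank are at least $T-t$. This is true at $s$, with $t=0$.

Flip the counter bits of the inactive bank and lower its real variables until it stores $(t+1,\gamma_{t+1})$. This is possible because the required values lie in $[T-t-1,T-t]$. Choose $j$ with $(\gamma_t,\gamma_{t+1})\in\Gamma_j$, and set, in this order,

$$e_{i,j}=1,\qquad\alpha_{1-i}=1,\qquad\alpha_i=0,\qquad e_{i,j}=0.$$

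Conditions (6)–(8) hold throughout, and our assumptions now hold for $t+1$ with the banks exchanged. Since $T$ is odd, we eventually have only bank 1 active, storing $(T,0)$. Setting the variables of bank 0 to zero gives $f$.

For the converse, call $(t,\gamma)$ *valid* if $\gamma$ can be reached from $\gamma_0$ by exactly $t$ transitions in $\bigcup_j\Gamma_j$. We prove by induction that, along any walk from $s$, every active bank stores a valid pair. Applied at $f$, this gives (5).

A bank that is active before and after an operation keeps its content. Indeed, flipping a single counter bit would violate $t_i=t_i'$, and $p^i$ and $q^i$ cannot decrease while their sum is fixed. So we need only consider an operation that activates a bank $i$.

By (6), the other bank is already active, and it stores a valid pair $(t,\gamma)$. After the operation, (6) forces some bit $e$ to equal one. If this bit is $e_{1-i,j}$, then (8) gives $t_i=t+1$ and $(\gamma,c^i)\in\Gamma_j$. Hence $(t_i,c^i)$ is valid.

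If the bit is $e_{i,j}$, then $t_i=t-1$, and so $t\ge1$. Bank $i$ must have been active earlier. Otherwise the other bank would have been active since the start, and we would have $t=0$.

Consider the last earlier moment at which bank $i$ was active. The next operation only deactivated it, so by (6) the other bank was active at that moment and has been ever since. The other bank therefore stored $(t,\gamma)$ at that moment. By (6) and (8), bank $i$ then stored a pair $(\hat t,\hat\gamma)$ with $\hat t\in\{t-1,t+1\}$, and this pair is valid by induction.

The sum $p^i+q^i$ has not increased since then, so (7) gives $t_i\ge\hat t$. Thus $\hat t=t_i=t-1$, and the sum is unchanged. As neither summand can increase, $p^i$ is unchanged too. Hence $(t_i,c^i)=(\hat t,\hat\gamma)$ is valid. □

### 5.2 The game

Each conclusion in (7) and (8) is a list of affine inequalities $\lambda(\beta,r)\le0$, required when a single bit $\beta_l$ equals one. Replace each of them by $\lambda(\beta,r)\le M(1-\beta_l)$, where $M$ is an integer of polynomial size that bounds all these functions on $[0,1]^d\times[0,T+1]^{12}$. Then

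$$Z=\{(\beta,r)\in\{0,1\}^d\times[0,T+1]^{12}:\ G(\beta,r)\le0\},$$

where $G$ is an affine map computable in polynomial time. The number of its components does not depend on $\omega$.

*Proof of Theorem 3* Membership was proved in Theorem 2. We construct a game in which $\bar x$ is selectable if and only if $\omega\notin\mathcal L$.

*Construction.* There are $N=d+14$ players, one for each coordinate of

$$x=(b,r,w,z)\in[-1,1]^d\times[0,T+1]^{12}\times[0,1]\times[0,1].$$

Each minimizes the square of its variable, and only $z$ must be an integer. Write $\beta=(b+\mathbf 1)/2$. For $a\in\{s,f\}$, let

$$\Delta_a(x)=\|\beta-\beta^a\|_1+\|r-r^a\|_\infty+w.$$

On the box, the first term is affine and $\Delta_a<D$, where $D=d+T+3$. Let $X$ be the subset of the box defined by

$$G(\beta,r)\le w\mathbf 1,\qquad\Delta_s(x)\le2D(1-z),\qquad\Delta_f(x)\le2Dz. \tag{9}$$

Each of the last two conditions amounts to 24 linear inequalities, so the number of shared constraints is constant.

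If $z=1$ then $\Delta_s=0$, and if $z=0$ then $\Delta_f=0$. Therefore $\Omega$ consists of

$$\bar x=(2\beta^s-\mathbf 1,\,r^s,\,0,\,1)\qquad\text{and}\qquad\bar y=(2\beta^f-\mathbf 1,\,r^f,\,0,\,0).$$

These points differ in more than one coordinate, so both are equilibria. Since $0\le r^f\le r^s$, the point $\bar y$ dominates $\bar x$.

For $\zeta=(\beta,r)\in Z$, put $x(\zeta)=(2\beta-\mathbf 1,r,0,\frac12)\in X$. Raising $w$ to $\frac12$ makes all the inequalities (9) strict, so all nearby points of the box belong to $X$. Hence $X$ has nonempty interior. Moreover, the part of $X$ in which $b$ has the weak sign pattern $2\beta-\mathbf 1$ is a cell. This cell contains $x(\zeta')$ for every $\zeta'\in Z$ with the same bits as $\zeta$. Properties (i)–(iv) are established.

*The case $\omega\in\mathcal L$.* Apply the map $\zeta\mapsto x(\zeta)$ to a walk from $s$ to $f$. A bit flip becomes a move, and a decrease of $r$ becomes a step within a cell. In addition, $\bar x\to x(s)$ and $x(f)\to\bar y$ are improvements for the owner of $z$. By Theorem 1, $\bar x$ is not selectable.

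*The case $\omega\notin\mathcal L$.* Call a pair $(x,y)$ a *loose step* if $\theta(y)\le\theta(x)$, and the two points differ in at most one coordinate or lie in a common closed orthant. This is a closed condition, and every step satisfies it.

Suppose that a finite sequence of loose steps in $X$ leads from $\bar x$ to $\bar y$. Each $|b_l|$ is nonincreasing and equals one at both ends, so $b$ stays in $\{-1,1\}^d$. Likewise $w$ stays zero. By (9), $(\beta,r)$ stays in $Z$. Two such points in a common orthant have the same bits. So each loose step either flips one bit and keeps $r$, or keeps the bits and does not increase $r$. We obtain a walk from $s$ to $f$, contrary to Lemma 4.

In particular, there is no chain from $\bar x$ to $\bar y$. An improving chain cannot return to $\bar x$, because it lowers $\overline P$. By Theorem 1, $\bar x$ is selectable.

*A smooth potential.* Still assuming $\omega\notin\mathcal L$, consider the same objectives on $X_\delta=X+[-\delta,\delta]^N$. Let $\rho_\delta$ be the corresponding function from section 3. If $\rho_\delta(\bar x,\bar y)=0$ for all $\delta>0$, Lemma 2 gives chains from $\bar x$ to $\bar y$ in each $X_\delta$, with fewer than $2^{N+1}$ steps. As $\delta\to0$, a subsequence converges to a sequence of loose steps in $X$, which we have excluded.

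So we can fix $\delta>0$ such that $F=\rho_\delta(\bar x,\cdot)$ satisfies $F(\bar x)=0<F(\bar y)$. By (3), $F$ does not increase along moves in $X_\delta$. Extend it continuously to $\mathbb R^N$.

Let $\kappa$ be an even $C^\infty$ probability density on $\mathbb R$ that is nonincreasing on $[0,\infty)$ and supported in $[-\eta,\eta]$, where $0<\eta\le\delta$. The function

$$\widetilde F(x)=\int F(x+\xi)\prod_{\nu=1}^N\kappa(\xi^\nu)\,d\xi$$

is $C^\infty$, and $\widetilde F(\bar x)<\widetilde F(\bar y)$ for small $\eta$. We check that it does not increase along a move $x\to y$ of a player $\nu$ in $X$.

Fix $\xi^{-\nu}\in[-\eta,\eta]^{N-1}$. For all $t$ within distance $\eta$ of the interval between $x^\nu$ and $y^\nu$, the point $(t,x^{-\nu}+\xi^{-\nu})$ lies in $X_\delta$. On these points, $F$ has the form $\varphi(|t|)$ with $\varphi$ bounded and nondecreasing.

Now let $\xi^\nu$ be random with density $\kappa$. For $c\ge0$, the probability that $|a+\xi^\nu|\le c$ is an even function of $a$. For $a\ge0$, its derivative is $\kappa(c+a)-\kappa(c-a)\le0$. Hence the mean of $\varphi(|a+\xi^\nu|)$ is a nondecreasing function of $|a|$. Since $|y^\nu|\le|x^\nu|$, integration over $\xi^{-\nu}$ gives $\widetilde F(y)\le\widetilde F(x)$.

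It follows that $\widetilde F+\epsilon\overline P$ is a $C^\infty$ potential for every $\epsilon>0$. For small $\epsilon$, its unique minimizer over $\Omega$ is $\bar x$. □

A dominating point is a short certificate against Pareto optimality. The next result shows that no kind of short certificate can play this role for selectability.

**Corollary 2** *SELECT belongs neither to NP nor to coNP, even under restrictions (i)–(iv) of Theorem 3.*

*Proof* The nondeterministic time hierarchy theorem [15] implies $\mathrm{NP}\ne\mathrm{NEXP}$. Membership in coNP would give $\mathrm{NEXP}\subseteq\mathrm{NP}$. Membership in NP would give $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}$. As EXP is closed under complement, this would imply $\mathrm{NEXP}=\mathrm{EXP}=\mathrm{coNEXP}\subseteq\mathrm{NP}$. Both are contradictions. □

*Remark 1* Chains of exponential length cannot be avoided in Theorem 1. By (6) and (8), the largest counter value held so far by an active bank grows by at most one per operation. Thus, for $\omega\in\mathcal L$, every chain from $\bar x$ to $\bar y$ has at least $T=2^{N/4-O(1)}$ steps.

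### 5.3 Convex potentials

One may wish to admit only convex potentials, since they lead to convex mixed-integer problems. Example 1 shows that this does not restore Pareto optimality. For a lower bound we use the following result of [8]: it is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are connected by single-variable flips through satisfying assignments.

**Theorem 4** *It is PSPACE-hard to decide whether $\bar x$ minimizes some convex potential over $\Omega$, even for instances of SELECT satisfying (i), (iii) and (iv) of Theorem 3. The same holds for strongly convex $C^\infty$ potentials.*

*Proof* Write assignments as vectors in $\{-1,1\}^d$ and literals as $\pm b_l$, with $1$ meaning true. Repeating literals if needed, assume that each clause has exactly three. Let $s\ne f$ be the given satisfying assignments.

The players control the coordinates of $(b,z)\in[-1,1]^d\times[0,1]$ and minimize their squares. Only $z$ must be an integer. To define $X$, require the literals of each clause to sum to at least $-2$, and impose

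$$d-s^Tb\le6d(1-z),\qquad d-f^Tb\le6dz.$$

The point $(0,\frac12)$ is interior, and $(a,\frac12)\in X$ for every satisfying assignment $a$. The set $\Omega$ consists of $\bar x=(s,1)$ and $\bar y=(f,0)$, so (i), (iii) and (iv) hold.

If $s$ and $f$ are connected, every potential satisfies

$$P(\bar x)>P(s,\tfrac12)=P(f,\tfrac12)>P(\bar y).$$

Otherwise, let $\mathcal C$ be the set of satisfying assignments connected to $f$. Take a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,\frac34]$ and $1$ on $[1,\infty)$, and put

$$F(b)=\sum_{a\in\mathcal C}\ \prod_{l=1}^d\psi(a_lb_l).$$

At most one term is nonzero at any point, and the Hessian of $F$ is bounded.

Consider a move that changes $b$ to $b'$. If $F(b')=0$, then $F(b')\le F(b)$. If $F(b')>0$, then $|b_l|\ge|b_l'|>\frac34$ for all $l$. The sign vector of $b$ satisfies the formula, since a false clause would have sum below $-\frac94$. It is equal or adjacent to the sign vector of $b'$, so it belongs to $\mathcal C$. Thus

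$$F(b)=\prod_l\psi(|b_l|)\ge F(b').$$

Consequently, $P(b,z)=F(b)+\lambda\|b\|^2+\frac12z^2$ is a $C^\infty$ potential for every $\lambda>0$, and it is strongly convex for large $\lambda$. Finally, $P(\bar x)=\lambda d+\frac12<\lambda d+1=P(\bar y)$. Since PSPACE is closed under complement, the theorem follows. □

*Remark 2* We do not determine the exact complexity for convex potentials, and we do not claim Theorem 1 beyond Assumption 1. The lower bounds apply to every class of games that contains the instances above, including the games with independent convex objectives of [14].
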